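# An optimal deterministic algorithm for computing the projection onto an intersection of finitely many level sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be the intersection of the level sets $\{c_i\le 0\}$ of $m$ convex functions on a real Hilbert space. We ask how many calls are needed to compute $P_Cu$ within distance $\varepsilon$, when a call returns the value and one subgradient of one $c_i$. Suppose that $\operatorname{dist}(u,C)\le D$ and that, on the ball of radius $16D$ about $u$, the subgradients have norm at most $1$ and a linear error bound holds with constant $\kappa$. Put $t=\kappa D/\varepsilon$. Given $D$ and $\kappa$, our deterministic algorithm makes $O(mt+t^2)$ calls.

In infinite dimension, for $\kappa\ge2$ and $\varepsilon\le D/32$, this order is optimal among deterministic algorithms, whereas the relaxed Halpern algorithm of He, Zhao and Luo needs $\Omega(mt^2)$ calls. For $m\ge2$, the term $mt$ remains necessary even if exact projections onto the individual level sets are available. Without any error bound, we show that the dimension-free deterministic complexity of solving $m$ consistent Lipschitz convex inequalities to relative accuracy $1/T$ is $\Theta(mT+T^2)$.

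**MSC:** 47H09; 65K05; 90C25; 90C60

**Keywords:** projection; Hilbert space; half-space; Halpern iteration; oracle complexity

## 1 Introduction

Let $H$ be a real Hilbert space. For a nonempty closed convex set $C\subset H$, the nearest point $P_Cu$ to $u\in H$ is the unique point of $C$ satisfying

$$\langle u-P_Cu,\;y-P_Cu\rangle\le0,\qquad y\in C. \tag{1.1}$$

We study sets of the form

$$C=\bigcap_{i=1}^mC^i,\qquad C^i=\{x\in H:c_i(x)\le0\},$$

where the functions $c_i:H\to\mathbb R$ are convex.

When each $P_{C^i}$ is available, Halpern's iteration [2] computes $P_Cu$; see Bauschke [3]. Otherwise one can follow Polyak [4], Censor and Lent [5], and Fukushima [6], and replace $C^i$ by a half-space obtained from a subgradient. He, Zhao and Luo [1] combined the two devices. They proved strong convergence to $P_Cu$ of

$$x^{n+1}=\lambda_nu+(1-\lambda_n)P_{C_n^m}\cdots P_{C_n^1}x^n, \tag{1.2}$$

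where each $C_n^i\supset C^i$ is such a half-space, $\lambda_n\to0$, $\sum\lambda_n=\infty$, and the subdifferentials are bounded on bounded sets. Rates for related methods under error bounds were obtained by Pang [7] and by Barros *et al.* [8].

This leaves open how much the relaxation to half-spaces must cost. Consider first the feasibility problem. Suppose that the $c_i$ are $1$-Lipschitz and that $C$ is within distance $R$ of the starting point. We seek a point with $\max_ic_i\le\eta$, and put $T=R/\eta$.

A single function already requires order $T^2$ subgradients [9]. The classical subgradient method examines all the constraints at each step and makes $O(mT^2)$ calls. To our knowledge, this is the best previous dimension-free deterministic bound. With exact projections onto the $C^i$, smoothing [10] gives $O(mT\sqrt{\log(2m)})$. For randomized algorithms, Carmon *et al.* [11] and Asi *et al.* [12] showed that minimizing $\max_ic_i$ has complexity $mT^{2/3}+T^2$, up to logarithmic factors.

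We determine the deterministic complexity of both problems up to absolute constants. For the projection problem we assume bounded subgradients and a linear error bound, namely (A1) and (A2) below, and put $t=\kappa D/\varepsilon$.

| Information returned by a call | Feasibility | Projection |
|---|---|---|
| $c_i(x)$ and a subgradient | $\Theta(mT+T^2)$ | $\Theta(mt+t^2)$ |
| These and $P_{C^i}x$, for $m\ge2$ | $\Theta(mT)$ | $\Theta(mt)$ |

The upper bounds hold in every Hilbert space. The lower bounds are for infinite dimension, with $T\ge6$, $\kappa\ge2$ and $\varepsilon\le D/32$. Thus the cost $t^2$ of relaxation is paid only once, however many level sets there are. When $m\ge t$, half-spaces are as efficient as exact projections up to a constant factor. The worst-case improvement over (1.2) is at least of order $\min\{m,t\}$.

The proof has two ingredients. First, we run one relaxed Halpern sequence for all the sets, changing its anchor as we pass from one set to the next. Its blocks satisfy the inequality for an exact projection, up to terms that telescope even across different sets. Second, the few constraints that lag behind the others move to levels that are visited more frequently. This controls every constraint without losing a factor $\log m$.

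Several ideas come from earlier work:

- The outer iteration uses Peaceman–Rachford reflections [13] in Pierra's product space [14].
- Warm-started inner loops with telescoping errors occur in the sliding method of Lan, Lee and Zhou [15]. There, each function has its own inner sequence and its own quadratic count of subgradients.
- Different update frequencies appear in [16], and reweighting of violated constraints in [17].
- Our searches over a radius or a level follow the pattern of level methods [18].
- The two main lower-bound constructions adapt those of Nemirovski and Yudin [9] and of Woodworth and Srebro [19].

Unlike (1.2), our projection algorithm needs the constants $D,\kappa$ and stores $O(m)$ vectors. We have not optimized its numerical constants.

Section 2 fixes the model. Section 3 presents the algorithms and their analysis. Section 4 gives the examples that prove optimality.

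## 2 Preliminaries

We write $B(x,R)$ for the closed ball with center $x$ and radius $R$. All the $c_i$ are assumed subdifferentiable on $H$, so they are weakly lower semicontinuous. We use the following terms.

- A *call* at $(i,x)$ returns $c_i(x)$ and some $\xi\in\partial c_i(x)$.
- A *strong call*, defined when $C^i\neq\emptyset$, also returns $P_{C^i}x$.
- A *deterministic algorithm* chooses each call and its output as functions of the input parameters and the previous answers. It must be correct for every admissible instance and every choice of subgradients.

Our hypotheses for the projection problem involve given constants $D>0$ and $\kappa\ge1$.

**(A1)** $\operatorname{dist}(u,C)\le D$, and all subgradients of all $c_i$ at points of $B(u,16D)$ have norm at most $1$.

**(A2)** $\operatorname{dist}(x,C)\le\kappa\max\{0,c_1(x),\dots,c_m(x)\}$ for $x\in B(u,16D)$.

Under the hypotheses of [1], (A1) is obtained by choosing $D$ and rescaling the functions. Slater's condition implies (A2) by Robinson's argument [20]. Indeed, suppose that $\max_ic_i(y)\le-\sigma<0$ and $h=\max_ic_i(x)>0$. Then $(\sigma x+hy)/(\sigma+h)\in C$, so $\operatorname{dist}(x,C)\le h\|x-y\|/\sigma$.

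The first lemma follows by expanding squares and applying (1.1).

**Lemma 2.1** *If $Q$ is closed and convex and $z\in Q$, then for every $x\in H$,*

$$\|P_Qx-z\|^2\le\|x-z\|^2-\|x-P_Qx\|^2,\qquad \|2P_Qx-x-z\|\le\|x-z\|.$$

**Lemma 2.2** *Let $v$ be the mean of finitely many vectors $b_k$ with positive weights $\omega_k$. For every $z\in H$,*

$$\sum_k\omega_k\|2v-b_k-z\|^2=\sum_k\omega_k\|b_k-z\|^2\ge\Big(\sum_k\omega_k\Big)\|v-z\|^2.$$

*Proof* The first two expressions both equal $\sum_k\omega_k(\|v-z\|^2+\|b_k-v\|^2)$. $\square$

The main algorithm needs only the following kind of information.

**Definition 2.3** Let $E\subset H$ be convex, $z\in H$ and $\gamma>0$. A *$\gamma$-test for $(E,z)$*, applied at a point $x$, does one of two things. Either it *accepts* $x$, in which case $x\in E$, or it returns a closed half-space $Q$ such that

$$z\in Q,\qquad \operatorname{dist}(x,Q)\ge\gamma.$$

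The point $z$ is unknown to the algorithm.

## 3 Iterative algorithms

Suppose that we have $\gamma$-tests for $(E^1,z),\dots,(E^m,z)$, all with the same $z$. The following procedure changes a stored vector $x$. This vector is shared by all the sets and is retained between executions.

**Algorithm 3.1** (Block$(i,a,w)$) The input is an index $i$, an anchor $a\in H$ and a weight $w>0$. Set $s=2w$. While $s>0$, apply test $i$ at $x$ and proceed as follows.

- If the test returns $Q$, replace $x$ by $P_Qx$.
- If it accepts, take the largest $\tau\in(0,s]$ with $\frac{\tau}{1+\tau}\|a-x\|\le\gamma$. Set
$$x\leftarrow\frac{\tau}{1+\tau}\,a+\frac1{1+\tau}\,x,\qquad s\leftarrow s-\tau,$$
and record the new point $x$ with weight $\tau$.

Return the weighted mean $\zeta$ of the recorded points.

These are the two operations of (1.2), a half-space projection and a step toward an anchor. A block may consist of a single step, and $\zeta$ may be far from the projection of $a$. Nevertheless, it satisfies a substitute for the second inequality of Lemma 2.1.

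**Lemma 3.2** *A block terminates after a finite number $N$ of tests, and $\operatorname{dist}(\zeta,E^i)\le\gamma$. If $x^-$ and $x^+$ are the initial and final values of $x$, then*

$$\|x^+-z\|^2+w\|2\zeta-a-z\|^2+(N-1)\gamma^2\le\|x^--z\|^2+w\|a-z\|^2. \tag{3.1}$$

*The right side of (3.1) also bounds $\|\zeta-z\|^2$ and every value of $\|x-z\|^2$ during the block.*

*Proof* Define the concave function

$$\varphi(y)=2\langle a-y,y-z\rangle=\tfrac12\|a-z\|^2-\tfrac12\|2y-a-z\|^2.$$

By Lemma 2.1, a projection step decreases $\|x-z\|^2$ by at least $\gamma^2$. An anchor step from $x$ to $x'$ satisfies $x'-x=\tau(a-x')$. Hence

$$\|x'-z\|^2=\|x-z\|^2-\|x'-x\|^2+\tau\varphi(x'). \tag{3.2}$$

Unless this step ends the block, the choice of $\tau$ gives $\|x'-x\|=\gamma$.

We have $\varphi\le\frac12\|a-z\|^2$, and the recorded weights sum to at most $2w$. Summing the estimates over any initial part of the block therefore proves termination and the bound on $\|x-z\|^2$. The bound for $\zeta$ follows by convexity.

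At termination the weights sum to $2w$. By concavity, the terms $\tau\varphi(x')$ in (3.2) sum to at most $2w\varphi(\zeta)$, which gives (3.1). Finally, every recorded point is within $\gamma$ of an accepted point, and $\operatorname{dist}(\cdot,E^i)$ is convex. $\square$

We now arrange the constraints in levels. Each level is visited twice as often as the preceding one.

**Algorithm 3.3** The input is $x^0\in H$, $R>0$ and an integer $K\ge1$. Put

$$J=\lfloor\log_4m\rfloor,\qquad w_j=2^j/m\quad(0\le j\le J).$$

Set $I_0=\{1,\dots,m\}$ and $I_j=\emptyset$ for $j\ge1$. Initialize all the vectors $x,\ b,\ a_0,\dots,a_J,\ y_1,\dots,y_m$ at $x^0$.

The recursive procedure Round$(j,p)$ overwrites its vector argument $p$ and has four steps.

1. For each $i\in I_j$ in increasing order, compute $\zeta_i=\operatorname{Block}(i,y_i,w_j)$ and set $y_i\leftarrow2\zeta_i-y_i$.

2. If $j<J$, make two copies $p',p''$ of $a_j$. Execute Round$(j+1,p')$ and then Round$(j+1,p'')$. Set $a_j\leftarrow(p'+p'')/2$.

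3. Compute
$$v=\frac{2^{-j}(p+a_j)+w_j\sum_{i\in I_j}y_i}{2^{1-j}+w_j|I_j|}.$$
Set $p\leftarrow2v-p$, $a_j\leftarrow2v-a_j$, and $y_i\leftarrow2v-y_i$ for $i\in I_j$.

4. For each $i\in I_j$ with $\|y_i-x^0\|>6\cdot2^{j/2}R$, move $i$ to $I_{j+1}$ and reset $y_i=x^0$.

Execute Round$(0,b)$ a total of $K$ times. Return the arithmetic mean $\bar x$ of the $K$ vectors $v$ computed at level $0$.

**Theorem 3.4** *Suppose that $\|x^0-z\|\le R$. Then no index leaves level $J$, and Algorithm 3.3 makes at most*

$$2mK+6R^2/\gamma^2$$

*tests, all at points of $B(x^0,4R)$. Its output belongs to $B(x^0,3R)$ and satisfies*

$$\max_{1\le i\le m}\operatorname{dist}(\bar x,E^i)\le\gamma+\frac{35R}{K}. \tag{3.3}$$

*Proof* **Step 1: an energy estimate.** Give $x$ and $b$ weight $1$, give $a_j$ weight $2^{-j}$, and give $y_i$ weight $w_j$ when $i\in I_j$. While step 2 of a round at level $j$ is in progress, replace $a_j$ in this list by $p'$ and $p''$, each with weight $2^{-j-1}$. In particular, the argument of a round at level $j$ always has weight $2^{-j}$.

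Let $\Phi$ be the weighted sum of the squared distances from the listed vectors to $z$. Initially $\Phi\le5R^2$. The four steps of a round affect it as follows.

- By (3.1), a block with $N$ tests, followed by the update of $y_i$, decreases $\Phi$ by at least $(N-1)\gamma^2$.
- Making the two copies preserves $\Phi$, and averaging them cannot increase it.
- Step 3 preserves $\Phi$, by Lemma 2.2.
- A move from level $j$ removes from $\Phi$ a term larger than
$$w_j(6\cdot2^{j/2}R-R)^2\ge25\cdot4^jR^2/m. \tag{3.4}$$
The reset then inserts a term of at most $2^{j+1}R^2/m$.

Let $S$ be the sum of the removed terms, and let $N'$ be the sum of $N-1$ over completed blocks. Suppose that so far at most $m4^{-j}$ indices have entered level $j$, for every $j\ge1$. The inserted terms then total at most $\sum_{j\ge1}2^{-j}R^2=R^2$. Thus, between the operations listed above,

$$\Phi+S+\gamma^2N'\le6R^2. \tag{3.5}$$

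Consider the first move that would violate one of these bounds on the number of entries, say a move from level $j$. Inequality (3.5) still holds after its old term is removed and before its new term is inserted. By then more than $m4^{-j-1}$ terms have been removed at level $j$. By (3.4), $S>25R^2/4>6R^2$, a contradiction.

The bounds on the number of entries and (3.5) therefore hold throughout. Since $m4^{-J-1}<1$, no index leaves level $J$.

**Step 2: the number and location of the tests.** Level $j$ has $2^jK$ rounds and at most $m4^{-j}$ members. The total number of blocks is at most $\sum_jm2^{-j}K\le2mK$. Also $N'\le6R^2/\gamma^2$ by (3.5). This proves the bound on the number of tests.

Lemmas 3.2 and 2.2, together with (3.5), give

$$\|x-z\|,\ \|\zeta_i-z\|\le\sqrt6R,\qquad \|a_j-z\|\le\sqrt6\,2^{j/2}R,\qquad \|v-z\|\le\sqrt3\,2^{j/2}R, \tag{3.6}$$

where $v$ is computed at level $j$. The assertions about $B(x^0,4R)$ and $B(x^0,3R)$ follow.

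**Step 3: the distance to each set.** Associate the $k$th round at level $j$ with the interval $[(k-1)2^{-j},k2^{-j})$. The two rounds executed in its step 2 correspond to the two halves of this interval. Let $v_j(s)$, $0\le s<K$, be the step function formed by the vectors $v$ at level $j$. Then

$$\bar x=\frac1K\int_0^Kv_0(s)\,ds.$$

Fix $i$, and let $q$ be its final level. There are times $0=s_0\le s_1\le\dots\le s_{q+1}=K$ such that $i$ takes part in exactly those rounds at level $j$ whose intervals lie in $[s_j,s_{j+1})$. Each $s_{j+1}$ is a multiple of $2^{-j}$. Let $\zeta(s)$ be the step function formed by the corresponding vectors $\zeta_i$. We have

$$\int_0^K(\zeta-v_0)=\sum_{j=0}^q\int_{s_j}^{s_{j+1}}(\zeta-v_j)+\sum_{j=0}^{q-1}\int_{s_{j+1}}^K(v_{j+1}-v_j). \tag{3.7}$$

Steps 1 and 3 of a round give

$$\zeta_i-v=\tfrac12(y_i^{\rm old}-y_i^{\rm new}).$$

The vector $y_i$ equals $x^0$ on entry to level $j$. At the start of its last round there, it is within $6\cdot2^{j/2}R$ of $x^0$. We telescope over all but this last round and use (3.6) for the last one. This yields

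$$\Big\|\int_{s_j}^{s_{j+1}}(\zeta-v_j)\Big\|\le(3+\sqrt6+\sqrt3)\,2^{-j/2}R. \tag{3.8}$$

Next, let $v',v''$ be the means computed by the two rounds executed in step 2. After that step, $a_j=v'+v''-a_j^{\rm old}$. Hence, after step 3,

$$\tfrac12(v'+v'')-v=\tfrac12(a_j^{\rm old}-a_j^{\rm new}).$$

Telescoping and (3.6) give

$$\Big\|\int_{s_{j+1}}^K(v_{j+1}-v_j)\Big\|\le\sqrt6\,2^{-j/2}R. \tag{3.9}$$

By (3.8) and (3.9), the norm of (3.7) is at most

$$(3+2\sqrt6+\sqrt3)(2+\sqrt2)R<35R.$$

The point $K^{-1}\int_0^K\zeta$ is within $\gamma$ of $E^i$, by Lemma 3.2 and convexity. This proves (3.3). $\square$

All means can be kept as running sums, and there are at most $2\sqrt m\,K$ rounds. The algorithm therefore stores $O(m)$ vectors and performs $O(mK+R^2/\gamma^2)$ elementary vector operations.

We next apply it to level sets.

**Algorithm 3.5** (Solve$(x^0,R,\eta)$) Put $\gamma=\eta/3$ and $K=\lceil35R/\gamma\rceil$. Test $i$ makes one call at $(i,x)$. It accepts if $c_i(x)\le\gamma$, and otherwise returns

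$$Q=\{y:c_i(x)+\langle\xi,y-x\rangle\le0\}.$$

Run Algorithm 3.3 with these tests. Stop and report failure if some $Q$ is empty, an index would leave level $J$, a test would be made outside $B(x^0,4R)$, or the number of tests would exceed $2mK+6R^2/\gamma^2$.

Finally, use $m$ further calls to check that

$$\bar x\in B(x^0,3R),\qquad\max_ic_i(\bar x)\le\eta. \tag{3.10}$$

Return $\bar x$ if (3.10) holds, and report failure otherwise.

**Theorem 3.6** *Let $T=R/\eta\ge1$, and suppose that all subgradients at points of $B(x^0,4R)$ have norm at most $1$. Algorithm 3.5 makes at most $213mT+54T^2$ calls. It either reports failure or returns a point satisfying (3.10), and it does not fail if $C\cap B(x^0,R)\ne\emptyset$.*

*There is a version with the same guarantees that makes at most $103mT$ strong calls.*

*Proof* The number of calls is at most $2m\lceil105T\rceil+54T^2+m$, which gives the stated bound.

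Let $z\in C\cap B(x^0,R)$ and $E^i=\{c_i\le\gamma\}$. At a rejected point of $B(x^0,4R)$, we have $z\in Q$ and

$$\operatorname{dist}(x,Q)=c_i(x)/\|\xi\|>\gamma.$$

Thus the tests satisfy Definition 2.3 on this ball, and (3.6) keeps each successive test point inside it. Theorem 3.4 applies and gives $\operatorname{dist}(\bar x,E^i)\le2\gamma$. The subgradient inequality at $\bar x$ then gives $c_i(\bar x)\le3\gamma=\eta$.

With strong calls, take $\zeta_i=P_{C^i}y_i$ in step 1 of Algorithm 3.3. By Lemma 2.1, this step does not increase $\Phi$. The proof of Theorem 3.4 applies with $\zeta_i\in C^i$, except that the bound on $\zeta_i$ in (3.6) becomes

$$\|\zeta_i-z\|\le\|y_i-z\|\le7\cdot2^{j/2}R.$$

Since $(10+\sqrt3+\sqrt6)(2+\sqrt2)<50$, at most $2mK$ strong calls give $\operatorname{dist}(\bar x,C^i)\le50R/K$ for every $i$. Take $K=\lceil50T\rceil$. Report failure if this budget would be exceeded, an index would leave level $J$, or the final check (3.10) fails. $\square$

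To compute the nearest point, we add a ball constraint. Write $\operatorname{Solve}_\rho$ for Algorithm 3.5 applied to $c_1,\dots,c_m$ and the explicitly known function $c_0(x)=\|x-u\|-\rho$.

**Algorithm 3.7** Set $u^0=u$, $\ell_0=0$ and

$$\Delta_k=(3/4)^kD,\qquad R_k=3\sqrt{D\Delta_k},\qquad\eta_k=\frac{\Delta_k}{8\kappa}.$$

For $k=0,1,\dots$, return $u^k$ if $R_k\le\varepsilon$. Otherwise perform two runs.

1. Run $\operatorname{Solve}_\rho(u^k,R_k,\eta_k)$ with $\rho=\ell_k+\Delta_k/2$. Set $\ell_{k+1}=\ell_k$ if it succeeds, and $\ell_{k+1}=\ell_k+\Delta_k/4$ if it fails.
2. Run $\operatorname{Solve}_\rho(u^k,R_k,\eta_k)$ with $\rho=\ell_k+\Delta_k$, and let $u^{k+1}$ be its output.

**Theorem 3.8** *Assume (A1) and (A2). Let $0<\varepsilon\le D$ and $t=\kappa D/\varepsilon$. Algorithm 3.7 returns a point within distance $\varepsilon$ of $P_Cu$ after $O(mt+t^2)$ calls. With the second version in Theorem 3.6, it makes $O(mt)$ strong calls. The implied constants are absolute.*

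*Proof* Put $x^*=P_Cu$ and $d=\|u-x^*\|$. We prove by induction that

$$\ell_k\le d\le\ell_k+\Delta_k,\qquad\|u^k-x^*\|\le R_k. \tag{3.11}$$

This holds for $k=0$. Assume it holds at stage $k$. Since $R_k\le3D$, we have $B(u^k,4R_k)\subset B(u,16D)$. By Theorem 3.6, a run succeeds whenever $\rho\ge d$. In particular, the second run succeeds.

Let $y$ be the output of any successful run at this stage. By (A2),

$$\|y-P_Cy\|\le\Delta_k/8,\qquad d\le\|P_Cy-u\|\le\rho+\Delta_k/4. \tag{3.12}$$

Success of the first run therefore gives $d\le\ell_k+3\Delta_k/4$, while failure gives $d>\ell_k+\Delta_k/2$. In both cases the first part of (3.11) holds at stage $k+1$.

For the second run, $\rho\le d+\Delta_k$. Lemma 2.1 and (3.12) give

$$\|P_Cy-x^*\|^2\le\|P_Cy-u\|^2-d^2\le\Big(d+\frac54\Delta_k\Big)^2-d^2\le\frac{65}{16}D\Delta_k.$$

It follows that

$$\|u^{k+1}-x^*\|\le\Big(\frac{\sqrt{65}}4+\frac18\Big)\sqrt{D\Delta_k}\le\frac{3\sqrt3}2\sqrt{D\Delta_k}=R_{k+1}.$$

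This completes the induction and proves the accuracy of the output.

Stage $k$ costs $O(mT_k+T_k^2)$ calls, or $O(mT_k)$ strong calls, where

$$T_k=R_k/\eta_k=72\kappa D/R_k.$$

These numbers increase geometrically with ratio $2/\sqrt3$, and $T_k<72t$ at every executed stage. Summation finishes the proof. $\square$

Theorem 3.6 also has two consequences that need no error bound.

**Corollary 3.9**

(i) *Under the hypotheses of Theorem 3.6, put $f=\max_ic_i$. A point with $f(x)\le\min_{B(x^0,R)}f+\eta$ can be found deterministically with $O(mT+T^2)$ calls.*

(ii) *Assume only (A1), and let $T=D/\eta\ge1$. With $O((mT+T^2)\log(2T))$ calls, one can find $x_\eta$ such that*

$$\max_ic_i(x_\eta)\le\eta,\qquad\|x_\eta-u\|\le\operatorname{dist}(u,C)+2\eta.$$

*These points converge strongly to $P_Cu$ as $\eta\to0$.*

*Proof* (i) Maintain a lower bound $\ell$ for the minimum and a point with $f\le\ell+\Delta$. Start with the point $x^0$, $\ell=f(x^0)-R$ and $\Delta=R$. While $\Delta>\eta$, apply Solve$(x^0,R,\Delta/4)$ to the functions $c_i-\ell-\Delta/2$. On success, keep the new point. On failure, increase $\ell$ by $\Delta/4$. In either case, $\Delta$ can be replaced by $3\Delta/4$. The costs sum geometrically.

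(ii) Put $d=\operatorname{dist}(u,C)$. The run $\operatorname{Solve}_\rho(u,D,\eta)$ succeeds for $\rho=D$ and can fail only if $\rho<d$. Bisect $[0,D]$, keeping a successful radius as the upper endpoint and either $0$ or a failed radius as the lower endpoint. After $\lceil\log_2T\rceil$ bisections, we have a successful radius at most $d+\eta$. Its output is the required $x_\eta$.

By weak lower semicontinuity, every weak cluster point as $\eta\to0$ lies in $C\cap B(u,d)=\{P_Cu\}$. Hence $x_\eta$ converges weakly to $P_Cu$. Since $\limsup\|x_\eta-u\|\le d$, the convergence is strong. $\square$

## 4 Worst-case examples

In this section all Hilbert spaces are infinite-dimensional. Fix an integer $L\ge1$ and $\beta>0$. The first two examples use orthonormal vectors $e_1,\dots,e_{2L}$ in a Hilbert space $H_0$, chosen in response to a given deterministic algorithm. Write

$$z_k=\langle z,e_k\rangle,\qquad z^*=\beta\sum_{k=1}^{2L}e_k.$$

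Each example consists of nonnegative $1$-Lipschitz convex functions $h_1,\dots,h_m$ that vanish at $z^*$. With $h=\max_ih_i$ and a suitable constant $M$, they satisfy

$$\beta-z_k\le Mh(z),\qquad z\in H_0,\quad1\le k\le2L. \tag{4.1}$$

If the algorithm makes too few calls, its output $\hat z$ satisfies

$$\hat z_k=0,\qquad L<k\le2L. \tag{4.2}$$

We add dummy calls if the algorithm stops before using its budget.

**Example 4.1** Suppose that the algorithm makes at most $L$ calls with index $1$. Take

$$h_1(z)=\max\{0,\beta-z_1,\dots,\beta-z_{2L}\},\qquad h_i=0\quad(i\ge2).$$

Then (4.1) holds with $M=1$.

When the $k$th call with index $1$ is made, choose $e_k$ orthogonal to the earlier $e_j$ and to all points called so far, including the current one. At the current point $z_j=0$ for $j\ge k$. The least index $j$ with $h_1(z)=\beta-z_j$ is therefore at most $k$. Return this value and the subgradient $-e_j$; neither depends on later choices.

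At the end, choose the remaining vectors orthogonal to all called points and to $\hat z$. This gives (4.2).

**Example 4.2** Let $m\ge2$, $n=\lfloor m/2\rfloor$ and $s=\lceil n/2\rceil$, so that $s\ge m/5$. Suppose that the algorithm makes at most $Ls$ strong calls.

Fix two disjoint classes of $n$ indices, called odd and even. With the convention $z_0=\beta$, let *link $k$* be the equation $z_k=z_{k-1}$, for $1\le k\le2L$. Each link will be assigned to at least $n/2$ indices in the class of its parity. Let $A_i$ be the affine subspace defined by the links assigned to $i$, and put

$$h_i(z)=\operatorname{dist}(z,A_i).$$

The links assigned to one index involve disjoint sets of coordinates. Therefore

$$2n\,h(z)^2\ge\sum_ih_i(z)^2\ge\frac n4\sum_{k=1}^{2L}(z_k-z_{k-1})^2.$$

The Cauchy–Schwarz inequality gives (4.1) with $M=4\sqrt L$.

Divide the calls into $L$ phases of length $s$. When the last call of phase $k$ is made, and before answering it, make two choices:

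- Choose $e_k$ orthogonal to the earlier $e_j$ and to all points called so far, including the current one.
- Assign link $k$ to every index in its class that was not used in the first $s-1$ calls of this phase. There are at least $n/2$ such indices.

At a point called in phase $k$, every link numbered above $k$ reads $0=0$. Since the links of one index involve disjoint coordinates, these links do not affect $P_{A_i}z$. Link $k$ can be assigned to the called index only at the last call of the phase, when $e_k$ is already chosen. Thus $P_{A_i}z$ is determined at the time of each call. It determines $h_i(z)$ and the subgradient $(z-P_{A_i}z)/h_i(z)$, which we take to be $0$ when $h_i(z)=0$.

At the end, choose the remaining vectors orthogonal to all called points and to $\hat z$, and assign each remaining link to its entire class. Again (4.2) holds.

**Theorem 4.3** *The following worst-case bounds hold for deterministic algorithms. The bounds for strong calls assume $m\ge2$.*

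(i) *Let $T=R/\eta\ge6$. Consider $1$-Lipschitz convex functions with $C\cap B(0,R)\ne\emptyset$. Finding a point with $\max_ic_i\le\eta$ requires more than $T^2/3$ calls. Even with strong calls, it requires more than $mT/60$.*

(ii) *Let $\kappa\ge2$, $0<\varepsilon\le D/32$ and $t=\kappa D/\varepsilon$. Computing $P_Cu$ within $\varepsilon$ under (A1) and (A2) requires more than $t^2/256$ calls to the function $c_1$ alone. Even with strong calls, it requires more than $mt/640$ calls in total.*

*Proof* (i) Take $c_i=h_i$ and $\beta=R/\sqrt{2L}$, so that $\|z^*\|=R$. By (4.1) and (4.2),

$$h(\hat z)\ge\frac{R}{M\sqrt{2L}}.$$

This exceeds $\eta$ in Example 4.1 with $L=\lfloor T^2/3\rfloor$, and in Example 4.2 with $L=\lfloor T/6\rfloor$. In the latter case $Ls\ge mT/60$.

(ii) On $H=\mathbb R\oplus H_0$, take

$$c_i(r,z)=\tfrac12h_i(z)-r/\kappa,\qquad u=(-D/2,0),\qquad\beta=2\varepsilon/\sqrt L.$$

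These functions are $1$-Lipschitz. The point $x^*=(0,z^*)$ belongs to $C$, and

$$\|u-x^*\|^2=D^2/4+8\varepsilon^2\le D^2.$$

Increasing $r$ by $\kappa\max\{0,\max_ic_i(r,z)\}$ moves any point into $C$. Hence (A1) and (A2) hold.

A call to $c_i$ can be answered using one call to $h_i$. In Example 4.2 the same is true of strong calls. Indeed, put $p=P_{A_i}z$. The projection of $(r,z)$ onto $C^i$ has the form $(r',p+\lambda(z-p))$, where $r'$ and $\lambda$ depend only on $r$, $\|z-p\|$ and $\kappa$.

Suppose that $16M\sqrt L\le t$. For $y=(r,z)\in C$ we have $r\ge\kappa h(z)/2$. By (4.1),

$$\langle u-x^*,y-x^*\rangle=-\frac D2r+\beta\sum_{k=1}^{2L}(\beta-z_k)\le\Big(-\frac{\kappa D}4+4\varepsilon M\sqrt L\Big)h(z)\le0.$$

Thus $x^*=P_Cu$ by (1.1). By (4.2), the output is at distance at least $\beta\sqrt L=2\varepsilon$ from $x^*$.

We may take $L=\lfloor t^2/256\rfloor$ in Example 4.1 and $L=\lfloor t/64\rfloor$ in Example 4.2. Since $t\ge64$, the latter choice gives $Ls\ge mt/640$. $\square$

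Theorems 3.6, 3.8 and 4.3 establish the table in Section 1. Each iteration of (1.2) makes $m$ calls, exactly one of which is to $c_1$. By Theorem 4.3(ii), that algorithm needs more than $mt^2/256$ calls in the worst case, for every prescribed sequence $(\lambda_n)$.

Our last result shows that the function values, which give the depth of the half-spaces, matter when exact feasibility is required. Suppose that the $c_i$ are $1$-Lipschitz and that $\max_ic_i\le-r$ somewhere in $B(0,R)$, with $T=R/r\ge1$. Theorem 3.6, applied to $c_i+r$ with $\eta=r$, finds a point of $C$ in $O(mT+T^2)$ calls.

A *separation call* at $(i,x)$ gives no depth. It reports whether $x\in C^i$ and, if not, returns a unit vector $\nu$ such that $\langle\nu,y-x\rangle\le0$ for all $y\in C^i$.

**Theorem 4.4** *Let $m\ge2$ and $T=R/r\ge4$. Consider closed convex sets $C^1,\dots,C^m$ whose intersection contains a ball $B(z,r)$ with $\|z\|\le R$.*

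(i) *For $0<\theta\le1$, a point within $\theta r$ of every $C^i$ can be found deterministically with $O(mT/\theta+T^2/\theta^2)$ separation calls.*

(ii) *The deterministic complexity of finding a point of the intersection is $\Theta(mT^2)$ separation calls.*

*Proof* Since $z+r\nu\in C^i$, every rejection gives $\langle\nu,x-z\rangle\ge r$.

For (i), put $\gamma=\theta r/2$. The half-spaces $\{y:\langle\nu,y-x\rangle\le-\gamma\}$ define $\gamma$-tests for $(C^i,z)$. Apply Theorem 3.4 with $x^0=0$ and $K=\lceil35R/\gamma\rceil$.

For the upper bound in (ii), use the classical relaxation argument. Start at $0$, examine the sets in turn, and begin again at $x-r\nu$ after a rejection. Each move decreases $\|x-z\|^2$ by at least $r^2$, so $m(T^2+1)$ calls suffice.

For the lower bound, put $L=\lfloor T^2/4\rfloor-1\ge T^2/8$. Suppose that $(m-1)L$ calls suffice, and divide them into $L$ phases of length $m-1$. At the start of phase $k$, choose a unit vector $e_k$ orthogonal to the earlier $e_j$ and to all previously called points. Write $x_j=\langle x,e_j\rangle$.

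Maintain finite sets $Y_i$, initially empty. Answer a call $(i,x)$ in phase $k$ by the first applicable rule:

- If $x_1,\dots,x_k>0$, accept $x$ and add it to $Y_i$.
- If $x\in\operatorname{conv}Y_i$, accept $x$.
- Reject $x$ with $\nu=-e_j$, where $j\le k$ is the least index with $x_j\le0$.

After the algorithm outputs $p$, choose a unit vector $e_{L+1}$ orthogonal to the earlier $e_j$, all called points and $p$. Set

$$z=2r\sum_{k=1}^{L+1}e_k,\qquad C^i=\operatorname{conv}\big(Y_i\cup B(z,r)\big).$$

These sets are weakly compact, hence closed, and $\|z\|\le R$.

A point added in phase $k$ has positive coordinates $1,\dots,k$ and zero coordinates $k+1,\dots,L+1$. Points of $B(z,r)$ have all $L+1$ coordinates positive. Every returned normal is therefore valid. Moreover, a point of $C^i$ with $x_j\le0$ must be a convex combination of points added before phase $j$. Such a point is accepted in every phase $k\ge j$, so every rejection is correct.

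Suppose that $p$ belongs to all the $C^i$. Since $p_{L+1}=0$, it belongs to every $\operatorname{conv}Y_i$, and so $p_1>0$. Let $k\le L$ be the largest index with $p_k>0$. Because $p_{k+1}=0$, every $Y_i$ must contain a point added in phase $k$. That phase has only $m-1$ calls, a contradiction. Hence more than $(m-1)L\ge mT^2/16$ calls are necessary. $\square$
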